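\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,enumitem,geometry}
\usepackage{algorithm,algorithmic,natbib,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\bw{\bm{w}} \def\bx{\bm{x}} \def\by{\bm{y}} \def\bz{\bm{z}}
\def\bu{\bm{u}} \def\bv{\bm{v}} \def\bg{\bm{g}} \def\be{\bm{e}}
\def\bxi{\bm{\xi}} \def\E{\mathbb{E}} \def\R{\mathbb{R}}
\def\Est{\mathsf{Est}}

\title{The Minimax Cost of Adaptive Delays in\\ Asynchronous SGD with Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous learning in which $n$ workers hold arbitrarily heterogeneous data and the order of their reports may react to the samples drawn so far. Dual-delayed asynchronous SGD (DuDe-ASGD) reuses each sample until its worker reports again, so the timing determines the sample's weight. We show that this can leave an error floor of order $\sigma^2$, even for identical quadratics and bounded delays. We then determine what adaptive delays cost the best possible algorithm. Time is measured in the rounds that characterize the optimal complexity of schedules fixed in advance, where $\Theta(L\Delta/\epsilon)$ rounds are needed. Suppose that the global objective is $L$-smooth, the local objectives are $M$-smooth, and $S=\sigma^2/(n\epsilon)\ge1$. Against adaptive schedules, the minimax number of rounds is
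\[
\Theta\Big(\frac{L\Delta}{\epsilon}\,\rho\big(\min\{n,S,M/L\}\big)+\rho\big(\min\{n,S\}\big)\Big),
\qquad \rho(x)\sim\frac{\log x}{\log\log x}.
\]
When $M=\mathcal O(L)$, adaptivity therefore costs only an additive term, however far apart the local gradients are. When only the global objective is smooth, it costs a factor that reaches $\log n/\log\log n$. The lower bound covers all randomized algorithms.
\end{abstract}

\section{Introduction}

In asynchronous training, a server processes stochastic gradients in the order in which they arrive. If the workers hold different data, the server must also keep fast workers from dominating the model. The \emph{dual-delayed asynchronous SGD (DuDe-ASGD)} of \citet{wang2024} does so by averaging the latest gradient of every worker. Its update contains both stale models and stale samples.

The second kind of staleness has a side effect. A sample that stays in the average twice as long receives twice the weight, and the length of its stay is settled after the sample has been revealed. This causes no bias when the timing is independent of the data. However, a worker may slow down after an expensive batch, or its running time may depend on the model it receives. A participant who cannot falsify a gradient can still choose when to replace it.

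The optimal methods for heterogeneous data rely on the same independence, since they divide each worker's gradient sum by the number of terms that happened to arrive \citep{tr2023,tyurin2025,mr2025}. This leads to our question: \emph{if the data delay can react to the data, can heterogeneity still be neutralized, and at what cost?}

\subsection{Our Contributions}

\begin{enumerate}[label=\arabic*),leftmargin=14pt]
\item We show that DuDe-ASGD can fail to converge under a scheduler that looks only at samples already delivered (Proposition~\ref{prop:floor}). Such a scheduler can also inflate the squared error of the Malenia SGD estimator by a factor of order $n$.

\item We propose \emph{pre-weighted SGD (PreW-SGD)} and analyze it against every adaptive scheduler (Theorem~\ref{thm:upper}). It has two components:
\begin{enumerate}[label=$\bullet$,leftmargin=12pt]
\item Each sample's weight is fixed before the sample is drawn. The fraction of workers left with too little total weight nevertheless falls faster than exponentially in the number of rounds.
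\item The server keeps a table of stale gradient differences at several time scales. It can then update the model without waiting for the underweighted workers.
\end{enumerate}

\item We prove a lower bound for all randomized algorithms that matches the upper bound up to a universal constant (Theorem~\ref{thm:lower}). To our knowledge, this is the first minimax characterization of heterogeneous asynchronous optimization under adaptive scheduling.
\end{enumerate}

\section{Problem Setup and Prior Art}\label{sec:setup}

The problem is
\begin{equation}\label{eq:opt}
\min_{\bw\in\R^p}F(\bw)\coloneqq\frac1n\sum_{i=1}^nF_i(\bw),\qquad
F_i(\bw)\coloneqq\E_{\bxi\sim\mathbb P_i}[f_i(\bw;\bxi)],
\end{equation}
and the goal is an output $\hat\bw$ with $\E\|\nabla F(\hat\bw)\|^2\le\epsilon$. The smoothness $L$, variance $\sigma^2$ and initial gap $\Delta$ are specified in Section~\ref{sec:theory}.

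A \emph{job} of worker $i$ consists of a model $\bw$ and a fresh sample $\bxi\sim\mathbb P_i$, drawn after the model is assigned. All workers start at $\bw^0$. In iteration $t$, a \emph{scheduler} names a worker $j_t$. That worker delivers the stochastic gradient of its job, and the server assigns it a new model. We call the scheduler
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item \emph{oblivious} if $j_1,j_2,\dots$ are independent of the samples and of the server's randomness;
\item \emph{adaptive} if $j_t$ may depend on the instance and on everything generated so far, including the samples still being processed;
\item \emph{non-anticipating} if it is adaptive but sees a sample only after delivery.
\end{itemize}

\textbf{DuDe-ASGD.} With model delays $\tau_i(t)\le\tau_{\max}$ and data delays $d_i(t)$, the update is
\begin{equation}\label{eq:dude}
\bw^t=\bw^{t-1}-\frac\eta n\sum_{i=1}^n\nabla f_i\big(\bw^{t-\tau_i(t)};\bxi_i^{t-d_i(t)}\big).
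\end{equation}
Iteration $1$ collects a gradient at $\bw^0$ from every worker and broadcasts $\bw^1$. After that, $\bw^t$ is sent to worker $j_t$ alone. \citet[Theorem 1]{wang2024} obtain the rate $\mathcal O(\sqrt{L\Delta\sigma^2\tau_{\max}/(nT)})$ with $\eta\propto T^{-1/2}$. Their proof treats the delays as fixed numbers, and this convention cannot be dropped.

\begin{proposition}\label{prop:floor}
Let $n\ge2$ and $f_i(w;\xi)=\frac L2w^2+\xi w$, with $\xi$ uniform on $\{-\sigma,\sigma\}$. There is a non-anticipating scheduler with $\tau_{\max}\le4n$ such that, for every $w^0$ and all step sizes $\eta=\eta(T)$ with $T\eta(T)\to\infty$, the iterates \eqref{eq:dude} satisfy
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E|F'(w^{t-1})|^2\ge\frac{\sigma^2}{500}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:floor}. In this example every gradient is conditionally unbiased when it arrives. The bias comes entirely from how long it is kept.

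\textbf{Rounds and Malenia SGD.} We work throughout in the regime
\[
S\coloneqq\sigma^2/(n\epsilon)\ge1.
\]
Consider an interval of iterations in which worker $i$ delivers $B_i$ gradients. We call it \emph{complete} if
\begin{equation}\label{eq:round}
\frac1n\sum_{i=1}^n\frac1{B_i}\le\frac1S,\qquad\text{where }1/0=\infty.
\end{equation}
We cut the run into \emph{rounds}, ending each round as soon as it is complete. We consider only schedulers that produce infinitely many rounds almost surely, as is the case when delays are bounded. If every job of worker $i$ takes at most $c_i$ seconds, a round takes $\mathcal O(\max_ic_i+\frac Sn\sum_ic_i)$ seconds.

Malenia SGD \citep{tr2023} evaluates all gradients at one model until \eqref{eq:round} holds, and then averages the $n$ sample means. For an oblivious scheduler, this estimate is unbiased with variance at most $\epsilon$, and $\mathcal O(L\Delta/\epsilon)$ rounds suffice. (In our protocol, one extra round per step clears outdated jobs.) Rounds are also the right unit for each individual schedule. When only $F$ is assumed smooth, \citet[Theorems 6.2 and 6.4]{tyurin2025} shows that $\Theta(L\Delta/\epsilon)$ rounds are optimal among zero-respecting algorithms for arbitrary prescribed worker speeds, up to constants in \eqref{eq:round}.

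Those results allow random speeds only if they are independent of the samples. To see why this matters, let $S$ be an integer and let the noise be $\mathcal N(0,\sigma^2)$. Hold back worker $n$ and take $S$ gradients from every other worker. Take $S$ more from each worker whose mean noise is negative, and then release worker $n$. Each of the first $n-1$ sample means has bias $\sigma/\sqrt{8\pi S}$. These biases add up, so the squared error is $\Omega(n\epsilon)$. Further related work is discussed in Appendix~\ref{app:related}.

\section{Pre-Weighted SGD (PreW-SGD)}\label{sec:alg}

Weights fixed before sampling turn the noise into a martingale. The difficulty is that each worker's weights should be small and should sum to one, although the server does not know how many more samples that worker will deliver.

\textbf{The Estimator.} A call $\Est(\bw,\bw',R)$ estimates $\nabla F(\bw)-\nabla F(\bw')$. It uses $R$ \emph{stages}, each consisting of three consecutive rounds. The stages of a call need not be adjacent.

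Within a stage, the jobs that a worker starts are grouped into consecutive pairs, the first at $\bw$ and the second at $\bw'$. A pair is opened only if its first job starts in the first round of the stage. All other jobs are assigned $\bw$ and ignored. Every worker reports in every round, so all opened pairs are delivered by the end of the stage.

Let $b_i^r$ be the number of pairs opened by worker $i$ in stage $r$, and put $b_i^0=S$. A worker that reports $B$ times in the first round opens $\lceil B/2\rceil$ pairs. Hence
\begin{equation}\label{eq:pairs}
b_i^r\ge1,\qquad\sum_{i=1}^n\frac1{b_i^r}\le\frac{2n}S,\qquad r=0,\dots,R.
\end{equation}
When worker $i$ opens its $k$th pair of stage $r$, that pair receives the weight
\begin{equation}\label{eq:weight}
a=\min\Big\{R^{-3/4}\int_{k-1}^k\frac{dx}{\max\{b_i^{r-1},x\}},\ 1-W_i\Big\},
\end{equation}
where $W_i$ is the total weight given to worker $i$ so far in this call. The output is
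\[
\frac1n\sum_{i=1}^n\ \sum_{\text{pairs of }i}a\,\big(\nabla f_i(\bw;\bxi)-\nabla f_i(\bw';\bxi')\big).
\]
To estimate $\nabla F(\bw)$ itself, we write $\bw'=\varnothing$ and read all gradients at $\varnothing$ as zero.

Rule \eqref{eq:weight} predicts that a worker will keep its previous speed. To remain underweighted, the worker must slow down by a large factor per stage on average. By \eqref{eq:pairs}, few workers can do so for long.

\textbf{The Stale Table.} Short calls may leave some workers underweighted. We use them only for differences between nearby models, where the resulting error is small. For levels $l=0,\dots,J$ and steps $k\ge1$, define
\[
s_l(k)\coloneqq\max\{0,\,4^l(\lfloor k/4^l\rfloor-1)\},\qquad\text{so that }s_0(k)=k-1.
\]
At the update of step $k$, the table entry $\bm D_l$ estimates $\nabla F(\bw^{s_l(k)})-\nabla F(\bw^{s_{l+1}(k)})$ for $l<J$, and $\bm D_J$ estimates $\nabla F(\bw^{s_J(k)})$. These targets sum to $\nabla F(\bw^{k-1})$. Level $l$ is refreshed every $4^l$ steps by a call with $2^lR$ stages, as shown in Algorithm~\ref{alg}. Workers never wait and are never interrupted, but the model changes only at the end of a step.

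\begin{algorithm}[t]
\caption{PreW-SGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $K,R\ge1$ and $J\ge0$, step size $\eta$, model $\bw^0$
\STATE \textbf{Initialization:} $\bm D_l\leftarrow\bm0$ for $l<J$, and $\bm D_J\leftarrow\Est(\bw^0,\varnothing,2^JR)$
\FOR{$k=1,\dots,K$}
\FOR{$l=0,\dots,J$}
\STATE If $4^l$ divides $k-1$, open the call $\Est(\bw^{k-1},\bw',2^lR)$ for level $l$, where $\bw'=\bw^{s_{l+1}(k-1+4^l)}$ if $l<J$ and $\bw'=\varnothing$ if $l=J$
\STATE If $2^l$ divides $k$, give the next $R$ stages to the open call of level $l$
\STATE If $4^l$ divides $k$, store the output of that call in $\bm D_l$
\ENDFOR
\STATE $\bg^k=\sum_{l=0}^J\bm D_l$ and $\bw^k=\bw^{k-1}-\eta\bg^k$
\ENDFOR
\STATE \textbf{Output:} $\hat\bw$ drawn uniformly from $\bw^0,\dots,\bw^{K-1}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We use three assumptions. None of them bounds the delays or the dissimilarity $\|\nabla F_i-\nabla F\|$.

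\begin{assumption}\label{as:gap}
$F(\bw^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$F$ is $L$-smooth and every $F_i$ is $M$-smooth, where $M\in[L,\infty]$. The value $M=\infty$ means that the $F_i$ need only be continuously differentiable.
\end{assumption}

\begin{assumption}\label{as:noise}
Each $f_i(\cdot;\bxi)$ is continuously differentiable. For all $i$ and $\bw$, we have $\E\nabla f_i(\bw;\bxi)=\nabla F_i(\bw)$ and $\E\|\nabla f_i(\bw;\bxi)-\nabla F_i(\bw)\|^2\le\sigma^2$.
\end{assumption}

\citet{wang2024} state their smoothness assumption with $M=\infty$, while their proof uses $M=L$. We treat the whole range. Define
\[
\nu_0\coloneqq\min\{n,S\},\qquad\nu\coloneqq\min\{n,S,M/L\},\qquad
\rho(x)\coloneqq\min\{r\in\mathbb Z_{\ge1}:r^r\ge x\}.
\]

\subsection{Convergence Analysis of PreW-SGD}

The error of a call has two parts. One is a martingale, and the other comes from underweighted workers.

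\begin{proposition}\label{prop:est}
Suppose that Assumption~\ref{as:noise} holds. For every adaptive scheduler, the output of $\Est(\bw,\bw',R)$ equals
\[
\frac1n\sum_{i=1}^nW_i\big(\nabla F_i(\bw)-\nabla F_i(\bw')\big)+\be,
\qquad\text{where }W_i\in[0,1]\text{ and }\E\|\be\|^2\le\frac{8\epsilon}{\sqrt R}.
\]
On every sample path, at most $2nR^{-R/4}$ workers have $W_i<1$. If $R^{R/4}\ge2\nu_0$, there are none.
\end{proposition}

Combining the levels gives the following guarantee. The two proofs are in Appendices~\ref{app:est} and~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:gap}--\ref{as:noise} hold. Let $\eta=1/(2L)$, let $R\ge12$ satisfy $R^{R/4}\ge32\nu$, and let $J\ge0$ be the least integer with $(2^JR)^{2^JR/4}\ge2\nu_0$. For every adaptive scheduler, Algorithm~\ref{alg} uses at most $6KR+3\max\{R,8\rho(\nu_0)\}$ rounds, and
\[
\frac1K\sum_{k=1}^K\E\|\nabla F(\bw^{k-1})\|^2\le\frac{4L\Delta}K+\frac{56\epsilon}{\sqrt R}.
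\]
The choices $K=\lceil8L\Delta/\epsilon\rceil$ and $R=\max\{112^2,4\rho(\nu)\}$ are admissible and make the right-hand side at most $\epsilon$.
\end{theorem}

\subsection{A Matching Lower Bound}

A server might try to detect and undo the scheduler's selection by a nonlinear estimator. To rule this out, we show that the scheduler can remove the relevant information altogether.

\begin{proposition}\label{prop:hide}
Let $A,d,R$ be positive integers, let $q=2^{13}AdR$, and suppose that $q^{2R}\le\nu_0$. Let each delivery of worker $i$ reveal $\bm m_i+\bz$, with fresh noise $\bz\sim\mathcal N(\bm0,\frac{nS}{Ad}\bm I_d)$. There are a joint law of $(\bu,\bm m_1,\dots,\bm m_n)$ and a non-anticipating scheduler, which knows these vectors, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\bu$ is uniform on the standard basis of $\R^d$, $\frac1n\sum_i\bm m_i=\bu$, and $\|\bm m_i\|\le q^{3R}$.
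\item The scheduler produces $R$ consecutive complete intervals with at most $6RnS$ iterations in total.
\item Call the sequence of worker indices and revealed vectors in these intervals the \emph{record}. Given $\bu$, its law is within total variation distance $1/16$ of a law that does not depend on $\bu$.
\end{enumerate}
\end{proposition}

The scheduler keeps a set of slow workers and shrinks it by the factor $q$ in each interval. It favors keeping those whose past noise points against $\bu$. At the end, the few remaining workers appear to have means that cancel $\bu$. Appendix~\ref{app:hide} gives the proof. In Appendix~\ref{app:lower}, we build an objective that makes the server solve $\Omega(L\Delta/\epsilon)$ such problems in succession.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\epsilon\le\min\{cL\Delta,\sigma^2/n\}$. Suppose that a possibly randomized algorithm outputs $\hat\bw$ by the end of round
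\[
N\le c\Big(\frac{L\Delta}\epsilon\rho(\nu)+\rho(\nu_0)\Big).
\]
Then $\E\|\nabla F(\hat\bw)\|^2>\epsilon$ for some finite-dimensional instance satisfying Assumptions~\ref{as:gap}--\ref{as:noise} and some non-anticipating scheduler. If $N\le cL\Delta/\epsilon$, the scheduler can be taken to be oblivious.
\end{theorem}

Define the \emph{minimax round complexity} as the least $N$ for which some algorithm reaches accuracy $\epsilon$ by round $N$, for all instances in all dimensions and all schedulers of a given type.

\begin{corollary}\label{cor}
For $\epsilon\le\min\{cL\Delta,\sigma^2/n\}$, the minimax round complexity is $\Theta(L\Delta/\epsilon)$ for oblivious schedulers. For both non-anticipating and adaptive schedulers, it is
\[
\Theta\Big(\frac{L\Delta}\epsilon\,\rho\big(\min\{n,S,M/L\}\big)+\rho\big(\min\{n,S\}\big)\Big).
\]
\end{corollary}

\subsection{Comparisons with Prior Works}

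\begin{table}[t]
\centering\small
\caption{Smooth nonconvex optimization without a bound on gradient dissimilarity. The last column is established in this paper.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Algorithms}&\textbf{Oblivious scheduler}&\textbf{Adaptive scheduler}\\
\midrule
DuDe-ASGD ($M=L$)&rate $\mathcal O\big(\sqrt{L\Delta\sigma^2\tau_{\max}/(nT)}\big)$&error floor $\Omega(\sigma^2)$\\
Malenia SGD&$\mathcal O(L\Delta/\epsilon)$ rounds&squared estimation error $\Omega(n\epsilon)$\\
PreW-SGD&as for adaptive&$\mathcal O\big(\rho(\nu)L\Delta/\epsilon+\rho(\nu_0)\big)$ rounds\\
Any algorithm&$\Omega(L\Delta/\epsilon)$ rounds&$\Omega\big(\rho(\nu)L\Delta/\epsilon+\rho(\nu_0)\big)$ rounds\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Methods for Heterogeneous Data.} Table~\ref{tab} summarizes the comparison. When $M=\mathcal O(L)$, PreW-SGD extends the guarantee of Malenia SGD to adaptive schedules with only $\mathcal O(\rho(n))$ additional rounds. When $M=\infty$ and $S\ge n$, no such extension exists, and every algorithm loses a factor of order $\log n/\log\log n$. This loss is due to dependence alone. Any schedule produced by our scheduler would allow convergence in $\mathcal O(L\Delta/\epsilon)$ rounds if it were replayed with fresh samples.

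\textbf{Methods for Data-Dependent Delays.} \citet{dahan2026} allow delays that depend on the samples, for workers that share one distribution and have bounded stochastic gradients. \citet{alistarh2018} study shared-memory SGD against an adaptive scheduler, again with one distribution. In those settings any worker's sample can replace any other's. In Problem~\eqref{eq:opt}, each worker must receive a prescribed total weight, and our lower bound exploits this requirement.

\section{Conclusion}

The data delay in DuDe-ASGD lets a scheduler reweight samples after seeing them. We determined, up to constants, how much this ability costs the best algorithm. Large differences between local gradients cost an additive $\rho(\min\{n,S\})$ rounds. Large local curvature costs the factor $\rho(\min\{n,S,M/L\})$ at every step. The study is theoretical. The constants have not been optimized, and PreW-SGD discards some gradients and uses the problem parameters for tuning.

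\appendix
\section{Additional Related Works}\label{app:related}

\textbf{Adaptively Collected Data.} The bias of sample means under adaptive sampling is well known \citep{shin2019}. Predictable weights are an established remedy \citep{deshpande2018,hadad2021}, and \citet{lattimore2023} proves that adaptive designs make linear regression harder. Our contributions here are the rule \eqref{eq:weight}, its analysis under the joint constraint \eqref{eq:round}, and the matching scheduler.

\textbf{Borrowed Techniques.} Telescoping gradient differences along nested reference points comes from \citet{zhou2020}, who use it to reduce variance. We use it to control missing weight, and we need no smoothness of the sample losses. Chained hard functions come from \citet{carmon2020}. Bernoulli gradient noise and its smooth localization come from \citet{arjevani2023}. The change of measure along a distinguished team in Appendix~\ref{app:hide} follows the pattern of the spine method \citep{lyons1995}.

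\section{Proofs of Main Results}

The letter $C$ denotes universal constants that may change from line to line.

\subsection{Technical Lemmas}\label{app:lemmas}

This subsection constructs the objective for Theorem~\ref{thm:lower}. It is a chain of $K+1$ links. Link $k$ has a direction $\bu_k$ that the scheduler hides. It also has a direction $\bv_k$ that is revealed only rarely, and only to a server that has found $\bu_k$. This second direction prevents the server from quickly testing all candidates for $\bu_k$.

Fix a smooth nonincreasing function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac14,\infty)$. Fix a smooth $\varrho$ with $0\le\varrho'\le1$ that is the identity on $[0,2]$ and constant on $[3,\infty)$. Put $\Pi(\bx)=\varrho(\|\bx\|)\bx/\|\bx\|$, with $\Pi(\bm0)=\bm0$. In every dimension, $\|\Pi\|\le3$, the Jacobian $\Pi'$ has norm at most $1$, and the second derivative has norm at most $C$.

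Write $\bw=(\bx_k,\by_k)_{k=1}^{K+1}$ with $\bx_k\in\R^d$ and $\by_k\in\R^D$. Let $\bu_k\in\R^d$ and $\bv_k\in\R^D$ be standard basis vectors, and let the vectors $\bm m_{i,k}$ satisfy $\frac1n\sum_i\bm m_{i,k}=\bu_k$. Set $\beta_0=1$ and
\begin{gather*}
\alpha_k=\psi(\|\bx_k-\bu_k\|^2),\qquad\beta_k=\psi(\|\by_k-\bv_k\|^2),\\
\zeta_k=\alpha_k\big(3+\langle\bv_k,\Pi(\by_k)\rangle\big),\qquad
\chi_k=\psi\Big(\sum_{j\ge k}\beta_j\Big).
\end{gather*}
A sample $\bxi$ consists of independent variables $\bz_k\sim\mathcal N(\bm0,\varsigma^2\bm I_d)$ and $\theta_k\sim\mathrm{Bernoulli}(\bar\theta)$ for $k\le K+1$. Define
\begin{align*}
\hat F_i(\bw)&=\tfrac12\|\bw\|^2-\sum_{k}\beta_{k-1}\big[3+\langle\bm m_{i,k},\Pi(\bx_k)\rangle+\zeta_k\big],\\
\hat f_i(\bw;\bxi)&=\hat F_i(\bw)-\sum_k\chi_k\beta_{k-1}\big[\langle\bz_k,\Pi(\bx_k)\rangle+(\theta_k/\bar\theta-1)\zeta_k\big].
\end{align*}
The average $\hat F$ is obtained by replacing $\bm m_{i,k}$ with $\bu_k$.

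\begin{lemma}\label{lem:chain}
There are universal constants $L_0,C_0\ge1$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\hat F(\bm0)-\inf\hat F\le12(K+1)$.
\item $\hat F$ is $L_0$-smooth, and $\hat F_i$ is $L_0\max\{1,\max_k\|\bm m_{i,k}\|\}$-smooth.
\item If $\beta_{K+1}(\bw)<1$, then $\|\nabla\hat F(\bw)\|\ge1/4$.
\item $\nabla\hat f_i$ is unbiased, with variance at most $C_0V$, where $V=d\varsigma^2+(1-\bar\theta)/\bar\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every bracket in $\hat F$ lies in $[0,12]$.

(b) The $k$th summand depends only on $(\by_{k-1},\bx_k,\by_k)$, and its Hessian has norm at most $C\max\{1,\|\bm m_{i,k}\|\}$. Summands with indices of equal parity involve disjoint blocks. The same argument applies to $\hat F$.

(c) Let $k$ be the first index with $\beta_k<1$, so that $\beta_{k-1}=1$. Take $(\bm a,\bm b)=(\bx_k,\bu_k)$ if $\alpha_k<1$, and $(\bm a,\bm b)=(\by_k,\bv_k)$ if $\alpha_k=1$. In both cases $\|\bm a-\bm b\|>1/4$. Since $\psi'\le0$, the gradient in the block $\bm a$ has the form
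\[
\bm a-\Pi'(\bm a)^\top\bm b+\lambda(\bm a-\bm b),\qquad\lambda\ge0.
\]
If $\|\bm a\|\le2$, this vector equals $(1+\lambda)(\bm a-\bm b)$. Otherwise, its inner product with $\bm a/\|\bm a\|$ is at least $1$.

(d) Put $\gamma_k=\chi_k\beta_{k-1}$. The noise brackets are independent and centered. Each bracket and its gradient have second moment at most $CV$. The variance is therefore at most $CV\sum_k(\gamma_k^2+\|\nabla\gamma_k\|^2)$.

If $\sum_{j\ge k}\beta_j\ge1/4$, the $k$th term vanishes. The remaining indices form a final segment $k\ge k_0$. Each $\beta_j$ is nonnegative with a $C$-Lipschitz gradient, so $\|\nabla\beta_j\|^2\le C\beta_j$. These gradients lie in different blocks, which gives $\|\nabla\chi_k\|^2\le C\sum_{j\ge k}\beta_j\le C$ for $k\ge k_0$. The $k$th term is thus at most $C\beta_{k-1}$. Finally, $\sum_{k\ge k_0}\beta_{k-1}\le1+1/4$.
\end{proof}

Now run a server on this instance under a non-anticipating scheduler. We may regard each sample as drawn at delivery. Suppose that the run is divided into \emph{phases} $1,\dots,K$. A delivery in phase $k$ is a \emph{hit} if its sample has $\theta_k=1$ and its model has $\alpha_k>0$. We require every phase to end no later than its first hit.

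In the \emph{truncated run}, the gradients of phase $k$ are computed after replacing all $\beta_j$ with $j\ge k$ by zero, including inside the functions $\chi$. The links after $k$ then disappear, and link $k$ contributes
\begin{equation}\label{eq:trunc}
-\beta_{k-1}\big[3+\langle\bm m_{i,k}+\bz_k,\Pi(\bx_k)\rangle+(\theta_k/\bar\theta)\zeta_k\big].
\end{equation}
Unless the delivery is a hit, the last term and its gradient vanish.

\begin{lemma}\label{lem:trunc}
Draw the $\bv_j$ uniformly, independently of each other and of all other randomness. Suppose that neither the scheduler nor the rule ending the phases reads them directly. Fix $T$. Except with probability $(T+1)(K+1)/D$, the true and truncated runs agree up to the earlier of iteration $T$ and the end of phase $K$, and an output produced by then has $\|\nabla\hat F\|\ge1/4$.
\end{lemma}

\begin{proof}
In the truncated run, no gradient delivered before the last iteration of phase $j$ involves $\bv_j$. The models evaluated in phases $1,\dots,j$ are therefore independent of $\bv_j$. Likewise, all $K$ phases and an output produced during them are independent of $\bv_{K+1}$.

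A point lies within distance $1/2$ of at most one basis vector. By a union bound, outside an event of the stated probability, every model evaluated in a phase $k$ has $\beta_j=0$ for all $j\ge k$, and the output has $\beta_{K+1}=0$. Since $\beta_j=0$ implies $\nabla\beta_j=\bm0$, the true and truncated gradients agree at these models. The runs then agree by induction, and Lemma~\ref{lem:chain}(c) applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

\begin{proof}
After iteration $1$, the scheduler visits the workers cyclically. A visit consists of one delivery, followed by a second from the same worker if the first sample was $-\sigma$. Each gradient is kept for at most $2n$ iterations, so $\tau_{\max}\le4n$.

Let $\bar\xi^t$ be the average of the $n$ samples in \eqref{eq:dude}, and let $t_v\le1+2v$ be the last iteration of visit $v$. A visit has mean length $3/2$, and its final sample has mean $\sigma/2$. During a visit, the other workers' entries are independent of its length, and the sum of the visited worker's entries has mean zero. Hence every visit $v\ge n$ adds
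\[
\frac32\cdot\frac{n-1}n\cdot\frac\sigma2\ge\frac{3\sigma}8
\]
to $\E\sum_t\bar\xi^t$. Earlier iterations add a nonnegative amount. Summing \eqref{eq:dude} gives
\begin{equation}\label{eq:floor}
\frac{3\sigma}8(v-n)\le\E\sum_{t\le t_v}\bar\xi^t
\le\frac{|w^0|+\E|w^{t_v}|}\eta+\E\sum_{t\le t_v}\frac1n\sum_i|Lw^{t-\tau_i(t)}|.
\end{equation}

Put $E_T=\frac1T\sum_{t<T}\E(Lw^t)^2$ and $v_T=\lfloor(T-2)/2\rfloor$, and take $v\le v_T$. In the last sum, $w^0$ and $w^1$ each have total coefficient at most $2n$, and every later model has total coefficient at most $2$. By Cauchy--Schwarz, its expectation is at most $\sqrt{(4T+8n^2)TE_T}$. Also, $\sum_{v\le v_T}\E|w^{t_v}|\le T\sqrt{E_T}/L$.

Average \eqref{eq:floor} over $v\le v_T$ and divide by $T$. Since $T\eta\to\infty$,
\[
3\sigma/32-o(1)\le(2+o(1))\sqrt{E_T}.
\]
Thus $\liminf E_T\ge9\sigma^2/4096>\sigma^2/500$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

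\begin{proof}
\underline{Bounding the noise:} Order the jobs by their starting times. The model and weight of a job are determined before its sample is drawn, and every weighted job enters the output. Hence $\be$ is a sum of martingale differences. By Cauchy--Schwarz, for $b>0$,
\[
\sum_{k\ge1}\Big(\int_{k-1}^k\frac{dx}{\max\{b,x\}}\Big)^2\le\int_0^\infty\frac{dx}{\max\{b,x\}^2}=\frac2b.
\]
Together with \eqref{eq:pairs}, this bounds the sum over all pairs on every sample path:
\[
\sum a^2\le R^{-3/2}\sum_{r=1}^R\sum_{i=1}^n\frac2{b_i^{r-1}}\le\frac{4n}{S\sqrt R}.
\]
A pair has at most two noise terms. Orthogonality and Fatou's lemma now give
\[
\E\|\be\|^2\le\frac{2\sigma^2}{n^2}\cdot\frac{4n}{S\sqrt R}=\frac{8\epsilon}{\sqrt R}.
\]

\underline{Counting underweighted workers:} Let $\phi(x)=e^x$ for $x\le0$ and $\phi(x)=1+x$ for $x\ge0$. This function is convex, and
\[
\int_0^{b'}\frac{dx}{\max\{b,x\}}=\phi\Big(\log\frac{b'}b\Big).
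\]
If $W_i<1$ at the end of the call, the cap in \eqref{eq:weight} was never active. Jensen's inequality then yields
\[
1>W_i=R^{-3/4}\sum_{r=1}^R\phi\Big(\log\frac{b_i^r}{b_i^{r-1}}\Big)
\ge R^{1/4}\phi\Big(\frac1R\log\frac{b_i^R}S\Big).
\]
Consequently, $b_i^R<SR^{-R/4}$. By \eqref{eq:pairs}, fewer than $2nR^{-R/4}$ workers satisfy this inequality, so there are none if $R^{R/4}\ge2n$. There are also none if $R^{R/4}\ge S$, because $b_i^R\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\underline{Counting rounds:} The number of stages is
\[
2^JR+R\sum_{l=0}^J\lfloor K/2^l\rfloor\le2^JR+2KR.
\]
Every $x\ge4\rho(\nu_0)$ satisfies $x^{x/4}\ge2\nu_0$. The minimality of $J$ thus gives $2^JR\le\max\{R,8\rho(\nu_0)\}$. Each stage has three rounds.

\underline{Decomposing the error:} For $m\ge1$, the level-$l$ call that ends in step $m4^l$ is used in the updates with $m4^l\le k<(m+1)4^l$. On this range,
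\[
s_l(k)=(m-1)4^l,\qquad s_{l+1}(k)=s_{l+1}(m4^l)\le(m-1)4^l.
\]
Both models are therefore available when the call opens, and its target is the one stated in Section~\ref{sec:alg}. For $k<4^l$, both indices are zero and the initial entry has the correct target. By Proposition~\ref{prop:est},
\[
\bg^k=\nabla F(\bw^{k-1})+\be^k+\bm\delta^k,
\]
where $\be^k$ collects the martingale errors and $\bm\delta^k$ the errors from underweighted workers.

The calls in the table use disjoint jobs, and the call to which a job belongs is known when the job starts. Their martingale errors are thus orthogonal, and
\begin{equation}\label{eq:noise}
\E\|\be^k\|^2\le\sum_{l\ge0}\frac{8\epsilon}{\sqrt{2^lR}}\le\frac{28\epsilon}{\sqrt R}.
\end{equation}

\underline{Bounding $\bm\delta^k$:} Level $J$ has no underweighted workers, so $\bm\delta^k=\bm0$ if $J=0$. If $J\ge1$, then $32\nu\le R^{R/4}<2\nu_0$, which forces $\nu=M/L$. Since $R\ge12$, the underweighted fraction at level $l$ is at most
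\[
2(2^lR)^{-2^lR/4}\le2\cdot8^{-l}R^{-R/4}.
\]
Moreover, $k-8\cdot4^l\le s_{l+1}(k)\le s_l(k)\le k-1$. Writing $\bg^s=\bm0$ for $s\le0$, we obtain
\[
\|\bm\delta^k\|\le2\eta MR^{-R/4}\sum_{l<J}8^{-l}\sum_{h=1}^{8\cdot4^l}\|\bg^{k-h}\|.
\]
The coefficients on the right sum to at most $32\eta MR^{-R/4}\le1/2$. The triangle inequality in $\R^K$ gives, on every sample path,
\begin{equation}\label{eq:bias}
\sum_{k=1}^K\|\bm\delta^k\|^2\le\frac14\sum_{k=1}^K\|\bg^k\|^2.
\end{equation}

\underline{Descent:} By $L$-smoothness and $\eta=1/(2L)$,
\[
4L\big(F(\bw^k)-F(\bw^{k-1})\big)\le-\|\nabla F(\bw^{k-1})\|^2-\tfrac12\|\bg^k\|^2+2\|\be^k\|^2+2\|\bm\delta^k\|^2.
\]
Sum over $k$, cancel the bias using \eqref{eq:bias}, and take expectations using \eqref{eq:noise}. This proves the bound. For the stated choice of $R$, we have $R^{R/4}\ge4^{R/4}\rho(\nu)^{\rho(\nu)}\ge32\nu$ and $56/\sqrt R\le1/2$.
\end{proof}

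\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

\begin{proof}
Put $G=q^R$, $g=\lfloor n/G^2\rfloor$, $\kappa=n/(gG^2)\in[1,2]$, and $\varsigma^2=nS/(Ad)$.

\underline{The means:} Form $G^2$ \emph{teams} of $g$ workers. Arrange them in $G$ \emph{groups} of $G$ teams, and name the teams within each group by the strings in $[q]^R$. Draw $\bu$ uniformly. Independently for each team $h$, draw $\bm\omega_h$ uniformly from $[-32G^2,32G^2]^d$, and let $\bar{\bm\omega}$ be the average over all teams.

The members of team $h$ have mean $\kappa\bu+\bm\omega_h-\bar{\bm\omega}$, and workers in no team have mean zero. These means average to $\bu$, and their norms are at most $66\sqrt d\,G^2\le q^{3R}$. This proves (a).

\underline{The scheduler:} In each group, the scheduler selects a name $h^\star$, one digit per interval. Let $\mathcal S_r$ be the set of $q^{R-r}$ teams in the group whose first $r$ digits agree with $h^\star$. Interval $r$ has three parts, each carried out for all groups in a fixed order.
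\begin{enumerate}[label=\arabic*),leftmargin=16pt]
\item Every member of a team $h\in\mathcal S_{r-1}$ delivers $B_r=\lceil2S/q^r\rceil$ samples. Let $Z_h(r)$ be the likelihood ratio of $\mathcal N(-\kappa G\bu,\varsigma^2\bm I)$ to $\mathcal N(\bm0,\varsigma^2\bm I)$, multiplied over all noise vectors delivered by team $h$ so far. Set $Z_h(0)=1$.
\item The $r$th digit of $h^\star$ is drawn. The value $a\in[q]$ has probability proportional to the sum of $Z_h(r)$ over those $h\in\mathcal S_{r-1}$ whose $r$th digit is $a$.
\item Every worker outside the teams of the sets $\mathcal S_r$ delivers $\lceil2S\rceil$ samples.
\end{enumerate}
This rule reads only delivered samples. At most $n/q^r$ workers are left out of the third part, so the reciprocals of the delivery counts sum to at most
\[
\frac n{q^r}\cdot\frac{q^r}{2S}+\frac n{2S}=\frac nS.
\]
The interval is therefore complete. Since $S\ge q^R$, we have $B_r\le3S/q^r$, and each worker delivers at most $6S$ samples in the interval. This proves (b).

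\underline{A comparison law:} Condition on $\bu$ and all $\bm\omega_h$. Let $P$ be the resulting law of the names and the delivered noise. Define a second law $Q$ as follows. Each $h^\star$ is drawn uniformly in advance. Team $h^\star$ has noise $\mathcal N(-\kappa G\bu,\varsigma^2\bm I)$, and all other noise is centered. The groups are independent under both laws, so consider a single group.

Write $\Sigma_a(r)=\sum_{h\in\mathcal S_a}Z_h(r)$. With respect to counting measure on $h^\star$ and the centered Gaussian law on the delivered noise, $P$ has density $\prod_r\Sigma_r(r)/\Sigma_{r-1}(r)$. The density of $Q$ is $Z_{h^\star}(R)/G=\Sigma_R(R)/\Sigma_0(0)$. Therefore
\[
\frac{dQ}{dP}=\prod_{r=1}^RY_r,\qquad
Y_r=\frac{\Sigma_{r-1}(r)}{\Sigma_{r-1}(r-1)}=\sum_{h\in\mathcal S_{r-1}}\pi_h\frac{Z_h(r)}{Z_h(r-1)},
\]
where $\pi_h=Z_h(r-1)/\Sigma_{r-1}(r-1)$. Put
\[
\lambda_r=\frac{gB_r\kappa^2G^2}{\varsigma^2}\le\frac{6Ad}{q^r},\qquad
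\lambda=\sum_r\lambda_r\le\frac{12Ad}q\le\frac15.
\]
Under $Q$, given $h^\star$ and the past, the ratio $Z_h(r)/Z_h(r-1)$ has mean $1$ for $h\ne h^\star$ and mean $e^{\lambda_r}$ for $h=h^\star$. Hence
\[
\E_Q\log Y_r\le\E_Q[Y_r-1]=(e^{\lambda_r}-1)\,\E_Q\pi_{h^\star}.
\]
Given $h^\star$, the variables $Z_h(r-1)$ are independent and lognormal. They satisfy $\E_QZ_{h^\star}(r-1)\le e^\lambda$ and $\E_Q[1/Z_h(r-1)]\le e^\lambda$ for $h\ne h^\star$. The inequality between the arithmetic and harmonic means gives
\[
\E_Q\pi_{h^\star}\le\frac1{|\mathcal S_{r-1}|^2}\,\E_Q\sum_{h\in\mathcal S_{r-1}}\frac{Z_{h^\star}(r-1)}{Z_h(r-1)}\le\frac{e^{2\lambda}}{q^{R-r+1}}.
\]
Now sum over $r$ and over the $G$ groups, using $(e^{\lambda_r}-1)e^{2\lambda}\le2\lambda_r$:
\[
\mathrm{KL}(Q\,\|\,P)\le\sum_{r=1}^R2\lambda_rq^{r-1}\le\frac{12AdR}q<\frac1{512}.
\]
By Pinsker's inequality, the laws of the record under $P$ and $Q$ are within total variation distance $1/32$.

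\underline{Removing $\bu$:} Put $\bm\omega'_h=\bm\omega_h-\kappa G\bu$ for the $G$ selected teams, and $\bm\omega'_h=\bm\omega_h$ for the others. Then $\bar{\bm\omega}'=\bar{\bm\omega}-\kappa\bu$. Under $Q$, the record is therefore generated by uniform names, centered noise, and the team means $\bm\omega'_h-\bar{\bm\omega}'$.

Given $\bu$ and the names, the array $\bm\omega'$ is a uniform array with $G$ coordinates shifted by $\kappa G$. Its distance from the unshifted law is at most $G\cdot\kappa G/(64G^2)\le1/32$. With the unshifted law, the record does not depend on $\bu$. The triangle inequality proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By translation, assume $\bw^0=\bm0$. In the construction of Appendix~\ref{app:lemmas}, take
\[
A=\lceil128C_0\rceil,\qquad\varsigma^2=\frac{nS}{Ad},\qquad
\bar\theta=\min\Big\{1,\frac A{nS}\Big\},\qquad
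K+1=\Big\lfloor\frac{L\Delta}{768L_0\epsilon}\Big\rfloor.
\]
For small enough $c$, we have $K\ge1$ and $K=\Theta(L\Delta/\epsilon)$. Rescale by
\[
f_i(\bw;\bxi)=\frac{L\mu^2}{L_0}\hat f_i(\bw/\mu;\bxi),\qquad\mu=\frac{8L_0\sqrt\epsilon}L.
\]
This multiplies gradients by $8\sqrt\epsilon$. By Lemma~\ref{lem:chain}, $F$ is $L$-smooth, its initial gap is at most $\Delta$, and the variance is at most $64\epsilon C_0\cdot2nS/A\le\sigma^2$. We describe models in the unscaled coordinates.

It suffices to show that, for a random instance, the output has $\|\nabla\hat F\|\ge1/4$ with probability at least $1/2$. Then $\E\|\nabla F(\hat\bw)\|^2\ge2\epsilon$, and the same bound holds for some fixed instance.

We always take $D$ so large that the exceptional probability in Lemma~\ref{lem:trunc} is at most $1/4$. After the prescribed part of a schedule, the workers report cyclically. If the server stops early, we let it continue arbitrarily. Note that every complete interval contains the end of a round, because \eqref{eq:round} is preserved when an interval is enlarged.

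\underline{First bound, $N>K/(8A)$:} Take $d=1$, $\bm m_{i,k}=\bu_k$, and the cyclic schedule, which is oblivious. End phase $k$ at its first delivery with $\theta_k=1$. Round $N$ ends by iteration $T=Nn\lceil S\rceil$. The expected number of phases that end by then is at most $\bar\theta T\le2AN$.

If $N\le K/(8A)$, Markov's inequality shows that fewer than $K$ phases have ended with probability at least $3/4$. By Lemma~\ref{lem:trunc}, the algorithm fails. This also proves the last sentence of the theorem.

\underline{Second bound, $N>RK/2$:} Put
\begin{equation}\label{eq:R}
R=\Big\lfloor\frac{\rho(\nu)-1}{900A}\Big\rfloor,\qquad d=96AR,\qquad q=2^{13}AdR,
\end{equation}
and suppose that $R\ge1$. Since $q\le(900AR)^2$, the definition of $\rho$ gives
\[
q^{3R}\le(900AR)^{900AR}<\nu.
\]
Proposition~\ref{prop:hide} therefore applies. Draw $(\bu_k,\bm m_{1,k},\dots,\bm m_{n,k})$ from its law, independently over $k$. By Lemma~\ref{lem:chain}(b), every $F_i$ is smooth with constant $Lq^{3R}\le M$.

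In phase $k$, run the scheduler of Proposition~\ref{prop:hide} on the vectors $\bm m_{i,k}+\bz_k$. End the phase after its $R$ intervals or at its first hit, whichever comes first. This scheduler is non-anticipating, and the $K$ phases take at most $6KRnS$ iterations.

We claim that in the truncated run, each phase contains a hit with probability at most $1/8$. Condition on all randomness except the variables of link $k$ and the scheduler's coins for phase $k$. This determines the earlier phases. Generate the full record of phase $k$, regardless of hits, and run the server on it with every $\theta_k$ replaced by zero. By \eqref{eq:trunc}, the evaluated models are functions of the record. They agree with those of the truncated run up to and including its first hit.

For a basis vector $\bu$, let $N(\bu)$ count the models in this sequence with $\|\bx_k-\bu\|<1/2$. Then $\sum_{\bu}N(\bu)\le6RnS$. The variables $\theta_k$ are independent of the record and of $\bu_k$, so
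\[
\Pr(\text{hit})\le\E\min\{1,\bar\theta N(\bu_k)\}\le\frac1{16}+\frac{6\bar\theta RnS}d\le\frac18.
\]
The second inequality uses Proposition~\ref{prop:hide}(c) to replace the record by one that is independent of $\bu_k$. This proves the claim.

By Markov's inequality, with probability at least $3/4$, at least $K/2$ phases have no hit. In that event, at least $RK/2$ rounds have ended by the end of phase $K$. If $N\le RK/2$, Lemma~\ref{lem:trunc} shows that the algorithm fails.

\underline{Third bound, $N>R_0$:} Define $R_0,d,q$ by \eqref{eq:R} with $\nu_0$ in place of $\nu$, and suppose that $R_0\ge1$. Use the means, noise and scheduler of Proposition~\ref{prop:hide}, with
\[
\hat f_i(\bx;\bz)=\tfrac12\|\bx\|^2-\langle\bm m_i+\bz,\bx\rangle,\qquad\bx\in\R^d.
\]
After the same rescaling, every $F_i$ is $L$-smooth and Assumptions~\ref{as:gap}--\ref{as:noise} hold. Here $\nabla\hat F(\bx)=\bx-\bu$. An output produced by round $R_0$ is a function of the record and the server's randomness. It lies within distance $1/2$ of $\bu$ with probability at most $1/16+1/d<1/2$. The algorithm therefore fails if $N\le R_0$.

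\underline{Combining the bounds:} A successful algorithm needs
\[
N>\max\{K/(8A),\,RK/2,\,R_0\}.
\]
If $R=0$ or $R_0=0$, the corresponding value of $\rho$ is at most $900A$, and the first entry covers that term up to a constant. The maximum is thus $\Omega(K\rho(\nu)+\rho(\nu_0))$, as required.
\end{proof}

\end{document}
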